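\documentclass[aps,pre,onecolumn,10pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Kf}{K\hspace{-0.8mm}f}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Ld}{\mathbb{L}^{\dagger}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{When Inertia Matters: Robustness and Vulnerabilities of Linearized Synchronous Networks with Unequal Inertias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For identical oscillators, the angle excursion that follows a short local perturbation is fixed by resistance centralities and does not depend on inertia. We ask on which networks this remains true when each oscillator has its own inertia. We treat the linearized dynamics with uniform damping. The answer is governed by the share $F$ of the slowest Laplacian mode in the Kirchhoff index. Suppose that no vanishing fraction of the nodes carries a finite fraction of the predicted vulnerability. Then the error of the centrality formula, summed over nodes and divided by the total vulnerability, vanishes uniformly in the inertias if and only if $F\to0$. Otherwise, inertias within a factor of two of each other already invalidate the formula. On $D$-dimensional periodic lattices with $n$ nodes and unrestricted inertias, the largest error is of order one for $D=1$, $\ln\ln n/\ln n$ for $D=2$, and $n^{-(D-2)/(2D-2)}$ for $D\ge3$. We also show that inertia never improves global robustness: on every network and for quenches of every duration, the node-averaged angle excursion is strictly larger than it is without inertia.
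\end{abstract}

\maketitle

\section{Introduction}

Power grids and many other synchronized systems can be described as oscillators coupled through a network. One would like to tell from the network alone how robust such a system is and where its weak points lie. Tyloo and Jacquod~\cite{Tyl19}, extending Refs.~\cite{Tyl18,Tyl19b}, achieved this for oscillators with equal inertia and damping. They applied a quench to one node and integrated the squared angle deviations over time. For short and for long quenches, the result is given by the resistance centralities of that node, and its average over nodes by generalized Kirchhoff indices. Inertia drops out of both limits.

Their derivation expands the dynamics over Laplacian eigenmodes, which no longer decouple when the inertias differ. Two questions follow. (i) On which networks do centralities give the local vulnerabilities whatever the inertias are? (ii) Between the two limits, can a well-chosen distribution of inertia improve the average response?

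Earlier work covers special cases. Closed formulas exist when inertia is proportional to damping~\cite{Tyl19b,Pag20}, and weak inhomogeneities have been treated perturbatively for a frequency-based measure~\cite{Pgn19b}. Poolla, Bolognani and D\"orfler~\cite{Poo17} allowed arbitrary inertias. They proved that the angle response to impulses, averaged over nodes in proportion to their damping, is independent of inertia. That identity does not say how the total is shared among nodes, and it does not cover finite durations. Simulations show that inertia placed on the slowest modes has a particularly strong effect on frequency disturbances~\cite{Pgn19a}, and that changing one inertia can greatly amplify individual response channels~\cite{Xia26}.

Here we answer both questions for the linearized dynamics with uniform damping, the first one for short quenches. For question (i), we bound the largest possible error of the centrality formula from above and below on every network. When vulnerability is not concentrated on few nodes, the bounds give a necessary and sufficient criterion: the slowest mode must contribute a vanishing share of the Kirchhoff index. The criterion does not require good connectivity, and it is met by two-dimensional lattices. For question (ii) the answer is always no. We derive an exact expression for the change in the average response and show that it is positive.

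Section~\ref{sec:net} collects the network quantities that we need. Section~\ref{sec:dyn} introduces the dynamics and proves the general results, first local and then global. Section~\ref{sec:reg} turns to regular networks, where we find the exact order of the error on lattices of every dimension. Section~\ref{sec:con} gives our conclusions.

\section{Resistance Centralities and the Fiedler Share}\label{sec:net}

Let $\LL$ be the Laplacian of a connected undirected graph with $n\ge2$ nodes and positive edge weights. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ and its pseudoinverse is $\Ld$. We write $e_k$ for the unit vectors, $\one_A$ for the indicator of a set $A$, $\bar f$ for the mean of a vector $f$, $|f|$ for its Euclidean norm, and $\Pi f=f-\bar f\one$. We call $f$ harmonic at node $i$ if $(\LL f)_i=0$, and set $x_+=\max(x,0)$.

The generalized resistance distances, centralities and Kirchhoff indices are~\cite{Kle93,Tyl19}
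\begin{equation}
\Omega^{(p)}_{ij}=(e_i-e_j)^\top(\Ld)^p(e_i-e_j),\qquad
C_p^{-1}(k)=\frac1n\sum_j\Omega^{(p)}_{kj},\qquad
\Kf_p=n\sum_{\alpha\ge2}\lambda_\alpha^{-p}.
\end{equation}
They satisfy $[(\Ld)^p]_{kk}=C_p^{-1}(k)-n^{-2}\Kf_p$. The short-quench vulnerability predicted in Ref.~\cite{Tyl19} is
\begin{equation}\label{eq:V}
V_k=\Ld_{kk}=C_1^{-1}(k)-n^{-2}\Kf_1,\qquad n\bar V=\Tr\Ld .
\end{equation}
We define the \emph{Fiedler share} $F$, and the share $W(K)$ of the nodes that exceed $K$ times the average, by
\begin{equation}
F=\frac{\lambda_2^{-1}}{\sum_{\alpha\ge2}\lambda_\alpha^{-1}}=\frac{n}{\lambda_2\Kf_1},\qquad
W(K)=\frac{1}{n\bar V}\sum_{k:\,V_k>K\bar V}V_k .
\end{equation}
For a random walk, $F$ is the ratio of the relaxation time to the average hitting time. It appears in that role in the work of Aldous~\cite{Ald89}.

We use two standard consequences of the maximum principle. First, $\Ld_{ik}\le V_k$ for all $i,k$. Second, let $\Sigma$ be diagonal and positive. If $f\ge0$ on a set $Z$, possibly empty, and $(\LL+\Sigma)f\ge0$ outside $Z$, then $f\ge0$ everywhere. In particular $(\LL+\Sigma)^{-1}$ has nonnegative entries. We also need a set of nodes that captures the slowest mode.

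\begin{lemma}\label{lem:set}
There is a nonempty set $A$ with $\one_A^\top\Ld\one_A\ge |A|/(8\lambda_2)$.
\end{lemma}

\begin{proof}
For disjoint nonempty sets $A,B$, let $1/R(A,B)$ be the minimum of $f^\top\LL f$ over vectors equal to one on $A$ and zero on $B$. Miller, Walkington and Wang (Theorem~6.6 of Ref.~\cite{Mil18}) proved that some pair has $R(A,B)\ge(|A|^{-1}+|B|^{-1})/(4\lambda_2)$. Put $y=\one_A/|A|-\one_B/|B|$ and $Q=\max_S\one_S^\top\Ld\one_S/|S|$. Every admissible $f$ has $y^\top f=1$, so the Cauchy--Schwarz inequality gives
\[
R(A,B)\le y^\top\Ld y\le2Q\,(|A|^{-1}+|B|^{-1}).
\]
Hence $Q\ge1/(8\lambda_2)$.
\end{proof}

\section{Oscillators with Unequal Inertias}\label{sec:dyn}

\subsection{Model and Performance Measure}

We linearize the Kuramoto model with inertia about a synchronous state whose angle differences across edges are below $\pi/2$. The damping is the same at all nodes. In suitable units, a quench of duration $\tau_0$ at node $k$ gives
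\begin{equation}\label{eq:dyn}
M\ddot\theta+\dot\theta+\LL\theta=e_k\,\Theta(t)\,\Theta(\tau_0-t).
\end{equation}
Here $\theta$ is the vector of angle deviations, the system starts at rest with $\theta=0$, and $M={\rm diag}(m_i)$ has arbitrary entries $m_i>0$. The performance measure, denoted $\PP_1^\infty$ in Ref.~\cite{Tyl19}, and its average are
\begin{equation}
\PP(k)=\int_0^\infty|\Pi\theta(t)|^2\dd t,\qquad \langle\PP\rangle_M=\frac1n\sum_k\PP(k).
\end{equation}

The transfer matrix $G(z)=(\LL+z+z^2M)^{-1}$ is symmetric. For ${\rm Re}\,z>0$ we have ${\rm Re}\,[x^*(\LL/z+1+zM)x]\ge|x|^2$, so $\|zG(z)\|\le1$. The only pole of $G$ in the closed right half-plane is therefore a simple pole at zero. Its residue is annihilated by $\LL$, so $\Pi G$ is regular there. Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\PP(k)=\frac1\pi\int_{-\infty}^{\infty}\frac{1-\cos\omega\tau_0}{\omega^2}\,|\Pi G(i\omega)e_k|^2\dd\omega .
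\end{equation}
As $\tau_0\to0$ at fixed $M$, we obtain $\PP(k)\sim\tau_0^2\,p_k/2$, where
\begin{equation}\label{eq:p}
p_k=\frac1\pi\int_{-\infty}^{\infty}|\Pi G(i\omega)e_k|^2\dd\omega .
\end{equation}
We call $p_k$ the vulnerability of node $k$. For equal inertias $p_k=V_k$~\cite{Tyl19}.

\subsection{A Sum Rule}

In place of the eigenmode expansion we use the following identity. It combines the fluctuation--dissipation and Kramers--Kronig relations, and it holds for $M=0$ as well.

\begin{lemma}\label{lem:sum}
For every real vector $v$ and every $s>0$,
\begin{equation}\label{eq:sum}
\frac1\pi\int_{-\infty}^{\infty}\frac{\omega^2}{\omega^2+s^2}\,|G(i\omega)v|^2\dd\omega=v^\top G(s)v .
\end{equation}
\end{lemma}

\begin{proof}
The rational function $Y(z)=z\,v^\top G(z)v$ is bounded in the right half-plane. The resolvent identity $G(-i\omega)-G(i\omega)=2i\omega\,G(-i\omega)G(i\omega)$ gives ${\rm Re}\,Y(i\omega)=\omega^2|G(i\omega)v|^2$. Equation~\eqref{eq:sum} is then the Poisson formula for ${\rm Re}\,Y$ at $z=s$, divided by $s$.
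\end{proof}

By symmetry of $G$, we have $\sum_k|\Pi Ge_k|^2=\sum_k|G\Pi e_k|^2$. Applying Eq.~\eqref{eq:sum} to the vectors $\Pi e_k$ gives
\begin{equation}\label{eq:trace}
\frac1\pi\int_{-\infty}^{\infty}\frac{\omega^2}{\omega^2+s^2}\sum_k|\Pi G(i\omega)e_k|^2\dd\omega=\Tr\,\Pi G(s).
\end{equation}
The matrix $G(s)$ lies between $(\LL+s+s^2\max_i m_i)^{-1}$ and $(\LL+s)^{-1}$. Letting $s\to0$, we recover the identity of Ref.~\cite{Poo17},
\begin{equation}\label{eq:cons}
\sum_kp_k=\sum_kV_k .
\end{equation}
Inertia can thus only move short-quench vulnerability between nodes. The fraction that it moves is
\begin{equation}\label{eq:eps}
\varepsilon(M)=\frac1{2n\bar V}\sum_k|p_k-V_k|=\frac1{n\bar V}\sum_k(V_k-p_k)_+ .
\end{equation}
The largest error of the centrality formula, $\varepsilon^*=\sup_M\varepsilon(M)$, depends only on the network.

\subsection{The Limit of Large Inertia}

Our lower bounds on $\varepsilon^*$ come from heavy oscillators, whose resonances are narrow and can be treated separately. Let $\phi_2,\dots,\phi_n$ be nonconstant vectors with $\phi_i^\top\LL\phi_j=0$ for $i\ne j$. Set
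\begin{equation}\label{eq:modal}
E_j=\phi_j^\top\LL\phi_j,\qquad
\psi_j=\frac{\Pi\phi_j}{\sqrt{E_j}},\qquad
\beta_j=\frac{|\Pi\phi_j|^2}{|\phi_j|^2},\qquad
\tilde p_k=\sum_{j\ge2}\beta_j\frac{\phi_{j,k}^2}{E_j}.
\end{equation}
Then $\sum_j\psi_j\psi_j^\top=\Ld$, and consequently $\sum_k\tilde p_k=\sum_j|\psi_j|^2=n\bar V$.

\begin{lemma}\label{lem:heavy}
(a) Suppose that the problem $\LL\phi=\nu^2M_0\phi$ has simple eigenvalues, and let $\phi_j$ be its nonconstant eigenvectors. For $M=cM_0$ and $c\to\infty$, we have $p_k\to\tilde p_k$.

(b) Number the nodes in any order. Let $\phi_j$ be zero on the nodes $i<j$, one on node $j$, and harmonic on the nodes $i>j$. Then $p_k\to\tilde p_k$ for all $k$ along some sequence of inertia matrices.

(c) The hypothesis of (a) holds for a dense set of positive diagonal matrices $M_0$.
\end{lemma}

\begin{proof}
(a) Normalize $\phi_j^\top M_0\phi_j=1$, so that $E_j=\nu_j^2$. Put $\eta=c^{-1/2}$ and $\omega=\eta(\nu_j+\eta y)$ with $y$ bounded. In the basis of eigenvectors, the form $G(i\omega)^{-1}$ has $jj$ entry $\eta\nu_j(i|\phi_j|^2-2y)+O(\eta^2)$. Its other diagonal entries stay away from zero, and its off-diagonal entries are $O(\eta)$. Hence
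\[
\eta\,G(i\omega)\to\frac{\phi_j\phi_j^\top}{\nu_j(i|\phi_j|^2-2y)} .
\]
Since ${\rm d}\omega=\eta^2{\rm d}y$, the resonances at positive and negative frequencies give
\[
\liminf_{c\to\infty}p_k\ge\sum_{j\ge2}\frac2\pi\int_{-\infty}^\infty\frac{|\Pi\phi_j|^2\phi_{j,k}^2}{E_j(|\phi_j|^4+4y^2)}\dd y=\tilde p_k .
\]
Both $p_k$ and $\tilde p_k$ sum to $n\bar V$, so $p_k\to\tilde p_k$.

(b) For $i<j$, the vector $\LL\phi_i$ is supported where $\phi_j$ vanishes, so $\phi_j^\top\LL\phi_i=0$. Take $M_0={\rm diag}(x^i)$ with $x$ small, fix $j\ge2$, and write $\nu^2=zx^{-j}$. The eigenvalue equations become
\[
x^{j-i}(\LL\phi)_i=z\phi_i\quad(i<j),\qquad (\LL\phi)_i=zx^{i-j}\phi_i\quad(i\ge j).
\]
At $x=0$ their determinant is a nonzero multiple of $z^{j-1}(E_j-z)$, and the kernel at the simple root $z=E_j$ is spanned by $\phi_j$. For $x\to0$ there is thus an eigenvalue $\nu_j^2\sim E_jx^{-j}$ whose eigenvector tends to $\phi_j$. These $n-1$ eigenvalues are distinct for small $x$. We apply (a) and then let $x\to0$.

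(c) The discriminant of $\det(\LL-zM_0)$ is a polynomial in the entries of $M_0$. By the proof of (b) it does not vanish identically.
\end{proof}

\subsection{Local Vulnerabilities}

We now state the main bounds and the criterion that follows from them.

\begin{theorem}\label{thm:local}
For the dynamics \eqref{eq:dyn} on any connected network, and for every $K\ge1$, the largest short-quench error satisfies
\begin{equation}\label{eq:main}
\frac F8\le\varepsilon^*\le7\sqrt{KF}+W(K).
\end{equation}
In particular $F/8\le\varepsilon^*\le7\sqrt F$ when all $V_k$ are equal.
\end{theorem}

\begin{corollary}\label{cor:crit}
Consider a sequence of networks with
\begin{equation}\label{eq:ui}
\lim_{K\to\infty}\limsup_{n\to\infty}W(K)=0 .
\end{equation}
The following are equivalent: (i) $F\to0$; (ii) $\varepsilon(M)\to0$ uniformly over all $M$; (iii) $\varepsilon(M)\to0$ uniformly over all $M$ with $\max_im_i\le2\min_im_i$.
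\end{corollary}

The upper bound must hold for all $M$ at once. We obtain it by adapting the parameter $s$ of the sum rule to $M$, in the spirit of the Bode--Fano limits of circuit theory~\cite{Fan50}. At real $s$, $G(s)$ is the Green function of the network with a leak $s+s^2m_i$ at each node. We show that a single number, the effective conductance $\kappa$ of these leaks, controls the error regardless of where they are located.

\begin{lemma}\label{lem:master}
Let $\kappa>0$, $v>0$ and $b\ge0$, and put
\[
a^2=\max_i\sum_{k:\,V_k\le v}(\Ld_{ik}-b)_+^2 .
\]
For every $M$ there is a set $B$ such that
\begin{gather}
|B|^2\le4\kappa\,\one_B^\top\Ld\one_B,\label{eq:B}\\
n\bar V\varepsilon(M)\le\frac n\kappa+\sum_{k:\,V_k>v}V_k+v|B|+nb+a\left(2\kappa\sqrt{v/\lambda_2}+\sqrt n\right).\label{eq:master}
\end{gather}
\end{lemma}

\begin{proof}
The function $\one^\top G(s)\one$ is continuous, diverges as $s\to0$, and vanishes as $s\to\infty$. Choose $s$ so that it equals $n^2/\kappa$. Write $G=G(s)=(\LL+\Sigma)^{-1}$, with $\Sigma={\rm diag}(\sigma_i)$ and $\sigma_i=s+s^2m_i$.

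\emph{Step 1: reduction to $G$.} Insert the factor $\omega^2/(\omega^2+s^2)\le1$ in Eq.~\eqref{eq:p}, and use
\[
|\Pi G(i\omega)e_k|^2=|G(i\omega)e_k|^2-n^{-1}|(G(i\omega)\one)_k|^2 .
\]
Lemma~\ref{lem:sum} gives $p_k\ge G_{kk}-l_k$, where $l_k\ge0$ and $\sum_kl_k=\one^\top G\one/n=n/\kappa$. Therefore
\begin{equation}\label{eq:step1}
n\bar V\varepsilon(M)\le\frac n\kappa+\sum_k(V_k-G_{kk})_+ .
\end{equation}

\emph{Step 2: nodes close to the leaks.} Put $h=(\kappa/n)G\one$. Then $h\ge0$, $\bar h=1$ and $(\LL+\Sigma)h=(\kappa/n)\one$. Multiplying the last equation by $\one^\top$ and by $h^\top$ gives
\begin{equation}\label{eq:h}
\sum_i\sigma_ih_i=\kappa,\qquad h^\top\LL h\le\kappa .
\end{equation}
Let $B=\{k:h_k<1/2\}$. Since $\one-h$ has zero mean,
\[
|B|/2\le\one_B^\top(\one-h)\le(\kappa\,\one_B^\top\Ld\one_B)^{1/2},
\]
which is Eq.~\eqref{eq:B}. For nodes in $B$, and for nodes with $V_k>v$, we bound the summand in Eq.~\eqref{eq:step1} by $V_k$. The other nodes that contribute form the set
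\[
Z=\{k:\ h_k\ge1/2,\ G_{kk}<V_k\le v\}.
\]

\emph{Step 3: a pointwise bound.} With $\mu=2\sqrt{v/\lambda_2}+\sqrt n/\kappa$, we claim that
\begin{equation}\label{eq:row}
\Big(\sum_{k\in Z}G_{ik}^2\Big)^{1/2}\le\mu h_i\qquad\text{for all }i .
\end{equation}
For $i\in Z$ we have $\lambda_2|\Pi Ge_i|^2\le(G\LL G)_{ii}\le G_{ii}\le v$. The component of $Ge_i$ along $\one$ has norm $\sqrt n\,h_i/\kappa$. As $h_i\ge1/2$, this gives $|Ge_i|\le\mu h_i$. Now let $f$ be any unit vector supported on $Z$. The vector $\mu h-Gf$ is nonnegative on $Z$, and $(\LL+\Sigma)(\mu h-Gf)\ge0$ outside $Z$. By the maximum principle, $Gf\le\mu h$ everywhere. Maximizing $(Gf)_i$ over $f$ proves the claim.

\emph{Step 4: the sum over $Z$.} We have $\Ld=G(\LL+\Sigma)\Ld=G\Pi+G\Sigma\Ld$. The matrix $G\Sigma$ has nonnegative entries and unit row sums. Hence
\[
V_k-G_{kk}=\sum_iG_{ki}\sigma_i\Ld_{ik}-\frac{(G\one)_k}{n}\le b+\sum_i\sigma_iG_{ik}(\Ld_{ik}-b)_+ .
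\]
Sum over $k\in Z$ and apply the Cauchy--Schwarz inequality for each $i$. Equations~\eqref{eq:row} and \eqref{eq:h} bound the result by $nb+a\mu\sum_i\sigma_ih_i=nb+a\mu\kappa$. This proves Eq.~\eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
For the upper bound, apply Lemma~\ref{lem:master} with $v=K\bar V$ and $b=0$. Equation~\eqref{eq:B} gives $|B|\le4\kappa/\lambda_2$. To bound $a$, fix $i$ and put $f_k=\min(\Ld_{ik},v)$. The vector $\Ld e_i$ has zero mean and entries at most $V_k$, so $-\bar V\le\bar f\le0$. Truncation shrinks the difference across each edge without reversing its sign. Thus
\[
\lambda_2|\Pi f|^2\le f^\top\LL f\le f^\top\LL\Ld e_i=f_i-\bar f\le2v .
\]
If $V_k\le v$, then $\Ld_{ik}=f_k\le(\Pi f)_k$. It follows that $a^2\le2v/\lambda_2$. With $\kappa=\frac13\sqrt{n\lambda_2/v}$, Eq.~\eqref{eq:master} becomes
\[
n\bar V\varepsilon(M)\le n\bar VW(K)+\Big(3+\frac{4+2\sqrt2}{3}+\sqrt2\Big)\sqrt{nv/\lambda_2}.
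\]
The constant is below $7$, and $\sqrt{nv/\lambda_2}=n\bar V\sqrt{KF}$.

For the lower bound, let $M_0$ be as in Lemma~\ref{lem:heavy}(a), and put $w=M_0\one/\Tr M_0$. The nonconstant eigenvectors satisfy $w^\top\phi_j=0$, so $\phi_{j,k}/\sqrt{E_j}=(e_k-w)^\top\psi_j$. Since $\beta_j\le1$,
\begin{equation}\label{eq:com}
\tilde p_k\le(e_k-w)^\top\Ld(e_k-w).
\end{equation}
Take the set $A$ of Lemma~\ref{lem:set} and a number $x>0$. By Lemma~\ref{lem:heavy}(c), we may let $M_0$ approach ${\rm diag}(\one+x\one_A)$ while keeping its entries in $[1,1+x]$. Then $\Pi w\to\zeta\,\Pi\one_A/|A|$, where $\zeta=x|A|/(n+x|A|)$. Summing Eq.~\eqref{eq:com} over $A$ gives
\[
\liminf\sum_{k\in A}(V_k-\tilde p_k)\ge(2\zeta-\zeta^2)\frac{\one_A^\top\Ld\one_A}{|A|}\ge\frac{\zeta}{8\lambda_2}.
\]
Consequently
\begin{equation}\label{eq:contrast}
\sup\Big\{\varepsilon(M):\ \frac{\max_im_i}{\min_im_i}\le1+x\Big\}\ge\frac{x|A|}{n+x|A|}\,\frac F8 .
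\end{equation}
Letting $x\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:crit}]
Equation~\eqref{eq:main} shows that (i) implies (ii), and (ii) contains (iii). Suppose that $F$ stays bounded away from zero along a subsequence. Since $\Ld_{ik}\le V_k$, the set of Lemma~\ref{lem:set} satisfies
\[
\frac F8\le\frac1{n\bar V}\sum_{k\in A}V_k\le K\frac{|A|}n+W(K).
\]
By Eq.~\eqref{eq:ui}, $|A|/n$ stays bounded away from zero along that subsequence. Equation~\eqref{eq:contrast} with $x=1$ then contradicts (iii).
\end{proof}

Two examples show that the square root in Eq.~\eqref{eq:main} and the condition \eqref{eq:ui} are both needed. Let $J=\lfloor\sqrt n/2\rfloor$. Take either the complete graph, or a clique of $n-J$ nodes with $J$ dead ends attached to one of them and numbered first. All weights are one. In both cases, for $j\le J$, the vector $\phi_j$ of Lemma~\ref{lem:heavy}(b) equals $1/j$ on the nodes $i>j$, so $\beta_j\le j^2/n\le1/4$. For $2\le k\le J$ this gives
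\[
\tilde p_k\le\tfrac14\sum_j(\psi_{j,k}-\psi_{j,1})^2=\tfrac14\Omega^{(1)}_{1k},
\]
whereas $V_k\ge(1-1/n)^2/\LL_{kk}\sim\Omega^{(1)}_{1k}/2$. The complete graph has $F=1/(n-1)$, and therefore $\varepsilon^*\ge[1/4-o(1)]\sqrt F$. The second graph has $\lambda_2=1$ and $J<n\bar V<J+1$, so $F\to0$ although $\varepsilon^*\ge1/2-o(1)$.

\subsection{Global Robustness}

We return to quenches of finite duration, for which the total is no longer conserved. Let $\langle\PP\rangle_0$ be the average response of the same network with $M=0$.

\begin{theorem}\label{thm:global}
For the dynamics \eqref{eq:dyn} on any connected network, any inertias and any $\tau_0>0$,
\begin{equation}\label{eq:global}
\langle\PP\rangle_0<\langle\PP\rangle_M<\frac{\tau_0^2}{2n^2}\Kf_1 ,
\end{equation}
and both bounds can be approached. The excess $\langle\PP\rangle_M-\langle\PP\rangle_0$ is at most $2\Delta$, and tends to $\Delta$ as $\tau_0\to\infty$, where
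\begin{equation}\label{eq:Delta}
\Delta=\frac1n\sum_km_k\left[C_2^{-1}(k)-n^{-2}\Kf_2\right].
\end{equation}
\end{theorem}

\begin{proof}
The Laplace transform of $(1-\cos\omega\tau_0)/\omega^2$ in $\tau_0$ is $s^{-3}[1-\omega^2/(\omega^2+s^2)]$. Equations~\eqref{eq:planch}, \eqref{eq:trace} and \eqref{eq:cons} therefore give
\[
\int_0^\infty e^{-s\tau_0}\,n\langle\PP\rangle_M\dd\tau_0=s^{-3}\left[\Tr\Ld-\Tr\,\Pi G(s)\right].
\]
The same holds for $M=0$ with $G_0=(\LL+s)^{-1}$. Two applications of the resolvent identity give $G_0-G=s^2G_0MG_0-s^4G_0MGMG_0$. Hence $n$ times the excess has the transform
\[
\Tr\left[\Pi G_0^2\left(s^{-1}M-sMGM\right)\right].
\]
Let $g(t)$ be the impulse response, that is, the matrix solution of $M\ddot g+\dot g+\LL g=0$ with $g(0)=0$ and $\dot g(0)=M^{-1}$. The matrices $sG$ and $\Pi G_0^2$ are the transforms of $\dot g(t)$ and $t\,\Pi e^{-t\LL}$. With $U(t)=M^{1/2}\dot g(t)M^{1/2}$, the convolution theorem gives
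\begin{equation}\label{eq:excess}
\langle\PP\rangle_M-\langle\PP\rangle_0=\frac1n\int_0^{\tau_0}t\,\Tr\left\{M^{1/2}\Pi e^{-t\LL}M^{1/2}\left[1-U(\tau_0-t)\right]\right\}\dd t .
\end{equation}

The matrix $U$ is symmetric because $G$ is. For $y\ne0$, the trajectory $x(t)=g(t)M^{1/2}y$ obeys the energy balance
\[
|U(t)y|^2+x^\top\LL x=|y|^2-2\int_0^t|\dot x|^2\dd t' .
\]
For $t>0$ the eigenvalues of $1-U(t)$ thus lie in $(0,2)$. The other factor in the trace is positive semidefinite and nonzero. The excess is therefore positive and at most $(2/n)\Tr[M(\Ld)^2]=2\Delta$. All poles of $zG(z)$ have negative real part, so $U(t)\to0$ as $t\to\infty$. Dominated convergence gives the limit $\Delta$.

The upper bound in Eq.~\eqref{eq:global} follows from Eqs.~\eqref{eq:planch} and \eqref{eq:cons}, since $1-\cos x<x^2/2$ for $x\ne0$. Finally take all $m_i=m$. As $m\to0$, $\Delta\to0$ and the lower bound is approached. As $m\to\infty$, the right-hand side of Eq.~\eqref{eq:trace} vanishes for fixed $s$. The spectral weight then concentrates at $\omega=0$, and the upper bound is approached.
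\end{proof}

Equation~\eqref{eq:Delta} gives the centrality $C_2$ a second meaning. For a long quench, the global cost of a unit of inertia is proportional to the long-quench vulnerability of the node that carries it. A prescribed total inertia therefore costs least on the nodes with the largest $C_2$.

\section{Regular Networks}\label{sec:reg}

In this section all weights are one and all nodes are equivalent, so $W(1)=0$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote bounds for large $n$, with constants that depend at most on the dimension.

\subsection{Cycles with $q^{\rm th}$-Neighbor Coupling}

Consider a cycle with additional edges of range $q$, where $2\le q<n/2$. Reference~\cite{Tyl19} observed that its Kirchhoff indices peak when a few long edges nearly close a loop. The same arithmetic decides whether inertia matters. Let $\delta$ be the length of the shortest nonzero vector of the lattice
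\[
\Lambda=\{(z_1,z_2)\in\mathbb Z^2:\ z_2\equiv qz_1 \bmod n\}.
\]

\begin{corollary}
For these networks, $1/F\asymp1+\delta^2\ln n/n$. Hence $\varepsilon^*\to0$ if and only if $\delta/\sqrt{n/\ln n}\to\infty$.
\end{corollary}

\begin{proof}
The eigenvalues are $4\sin^2(\pi z_1/n)+4\sin^2(\pi z_2/n)\asymp|z|^2/n^2$, with $z\in\Lambda\cap(-n/2,n/2]^2$. The unit cell of $\Lambda$ has area $n$, so $\delta\lesssim\sqrt n$. The lattice points lie at spacing $\delta$ on parallel lines a distance $n/\delta$ apart. The number of nonzero points within radius $r\ge\delta$ is therefore $\asymp r/\delta+r^2/n$. Summation by parts gives $\sum_{z\ne0}|z|^{-2}\asymp\delta^{-2}+n^{-1}\ln n$ over the square. Multiplying by $\delta^2$ gives $1/F$, and Theorem~\ref{thm:local} gives the last statement.
\end{proof}

For $q\le\sqrt n$ one has $\delta\asymp q$, so the centrality formula becomes insensitive to inertia when $q\gg\sqrt{n/\ln n}$. It is sensitive again when $q$ is within a bounded distance of $n/2$ or $n/3$, because $\delta$ is then bounded.

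\subsection{Periodic Lattices}

On lattices, Lemmas~\ref{lem:heavy} and \ref{lem:master} give matching bounds.

\begin{theorem}\label{thm:torus}
For the dynamics \eqref{eq:dyn} on the periodic lattice $(\mathbb Z/\ell\mathbb Z)^D$, with $D$ fixed, $n=\ell^D$ and unrestricted inertias,
\begin{equation}
\varepsilon^*\asymp
\begin{cases}
1, & D=1,\\
\ln\ln n/\ln n, & D=2,\\
n^{-(D-2)/(2D-2)}, & D\ge3 .
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
For $D=1$, $F\to3/\pi^2$ and Theorem~\ref{thm:local} applies. Let $D\ge2$. We have $\lambda_2\asymp\ell^{-2}$. With $r_{ik}$ equal to one plus the distance between $i$ and $k$, the standard estimates of the Green function are
\begin{equation}\label{eq:green}
\Ld_{ik}=\frac1{2\pi}\ln\frac{\ell}{r_{ik}}+O(1)\quad(D=2),\qquad
\Ld_{ik}=\Gamma_{ik}+O(\ell^{2-D}),\quad\Gamma_{ik}\asymp r_{ik}^{2-D}\quad(D\ge3).
\end{equation}
They follow from $\Ld=\int_0^\infty\Pi e^{-t\LL}\dd t$, using the heat kernel estimates on $\mathbb Z^D$~\cite{Law10} for $t\le\ell^2$ and the eigenmode expansion for $t>\ell^2$. Thus $\bar V\asymp\ln n$ for $D=2$, and $\bar V\asymp1$ for $D\ge3$. For $D\ge3$, put $\rho=\lfloor n^{1/(2D-2)}\rfloor$. We must show that $n\bar V\varepsilon^*$ is of order $n\ln\ln n$ for $D=2$, and of order $\rho^D$ for $D\ge3$.

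\emph{Upper bound for $D\ge3$.} Apply Lemma~\ref{lem:master} with $v=\bar V$, $b=0$ and $\kappa=\rho^{D-2}$, so that $n/\kappa\asymp\rho^D$. Comparing $B$ with a ball of the same size gives $\one_B^\top\Ld\one_B\lesssim|B|^{1+2/D}$. Equation~\eqref{eq:B} then yields $|B|\lesssim\rho^D$. By Eq.~\eqref{eq:green}, $a^2\lesssim\ell$ for $D=3$ and $a^2\lesssim\ln\ell$ for $D\ge4$. In all cases $a\lesssim\ell^{1/(D-1)}\asymp\rho^2/\ell$. The last term in Eq.~\eqref{eq:master} is thus $\lesssim a(\rho^{D-2}\ell+\rho^{D-1})\lesssim\rho^D$.

\emph{Upper bound for $D=2$.} The same comparison gives $\one_B^\top\Ld\one_B\le c_1|B|^2\ln(en/|B|)$ for a constant $c_1$. Take $v=\bar V$ and $\kappa=1/(4c_1\ln\ln n)$. Equation~\eqref{eq:B} gives $|B|\le en/\ln n$. Choose $b\asymp\ln\ln n$ such that $\Ld_{ik}\le b$ whenever $r_{ik}>\ell/\ln^2n$. Then $a^2\lesssim n/\ln^2n$. Every term in Eq.~\eqref{eq:master} is now $\lesssim n\ln\ln n$.

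\emph{A lower bound from nested cubes.} Number the nodes by increasing $|x|_\infty$, and use the vectors $\phi_j$ of Lemma~\ref{lem:heavy}(b). Let $A$ be the cube $|x|_\infty\le\rho$. For $D=2$ we take $\rho=\lfloor c_2\ell\rfloor$ with a small constant $c_2$. In all cases $|A|\le n/2$. Below, sums over $j$ run from $2$ to $|A|$. Define
\[
\chi_j=\frac{\bar\phi_j}{\sqrt{E_j}},\qquad
N_j=n\beta_j\chi_j^2=(1-\beta_j)|\psi_j|^2,\qquad
N=\sum_jN_j,\qquad
X=\sum_{k\notin A}\sum_j\psi_{j,k}^2,
\]
and $\xi=\sum_j\beta_j\chi_j\psi_j$. For $k\in A$ we have $\tilde p_k=\sum_j\beta_j(\psi_{j,k}+\chi_j)^2$ and $V_k\ge\sum_j\psi_{j,k}^2$. Also $\lambda_2|\xi|^2\le\xi^\top\LL\xi\le N/n$. Expanding the square gives
\begin{equation}\label{eq:low}
n\bar V\varepsilon^*\ge\sum_{k\in A}(V_k-\tilde p_k)\ge N-X-\frac{|A|}nN-2\,\one_A^\top\xi
\ge\frac N2-X-\sqrt{\frac{2N}{\lambda_2}}\ge\frac N4-X-\frac2{\lambda_2}.
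\end{equation}

\emph{The term $X$.} The vectors $\psi_j$ form an orthonormal basis, for the form $f^\top\LL f$, of the space of zero-mean vectors that are harmonic outside $A$. Let $\pi_k$ be the distribution of the node where a random walk from $k$ first hits $A$, and let $\bar\pi=n^{-1}\sum_k\pi_k$. The vector $y=\Ld(\pi_k-\bar\pi)$ belongs to this space, and $y^\top\LL f=f_k$ for every $f$ in it. Hence
\[
\sum_j\psi_{j,k}^2=y_k\le2\max_{i\in A}|\Ld_{ik}| .
\]
There are $\lesssim(\rho+t)^{D-1}$ nodes at distance $t$ from $A$. Equation~\eqref{eq:green} gives $X\lesssim n$ for $D=2$, and $X\lesssim\rho^{D-1}\ln\ell+\ell^2=o(\rho^D)$ for $D\ge3$. Both $X$ and $2/\lambda_2$ are therefore of smaller order than the bound we seek.

\emph{The term $N$.} Harmonic extension minimizes energy, so $E_j\le\LL_{jj}=2D$. Since $|\phi_j|^2=|\Pi\phi_j|^2+n\bar\phi_j^2$,
\begin{equation}\label{eq:Nj}
N_j\ge\frac1{4D}\min\left(|\Pi\phi_j|^2,\ n\bar\phi_j^2\right).
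\end{equation}
Suppose that node $j$ has $|x|_\infty=r\le\rho$, say with first coordinate $r$. The set $S=\{1,\dots,j\}$ lies in the cube of radius $r$. We first show that
\begin{equation}\label{eq:hm}
\bar\phi_j\gtrsim r^{1-D}.
\end{equation}
Let $H\ge0$ be the mean hitting time of $S$, so that $H=0$ on $S$ and $\LL H=1$ outside $S$. Then $\phi_j^\top\LL H=H^\top\LL\phi_j=0$, which reads $n\bar\phi_j=1+\sum_{k\sim j}H_k$. The vector $H+n\Ld e_j$ is harmonic outside $S$, so
\[
H_k\ge n\Big(\min_{i\in S}\Ld_{ij}-\Ld_{kj}\Big).
\]
Fix a large integer $c_3$, and then take $c_2$ small. By Eq.~\eqref{eq:green}, $H\gtrsim nr^{2-D}$ on the hyperplane with first coordinate $r+c_3r$. A walk from the outer neighbor of $j$ reaches this hyperplane before the one with first coordinate $r$ with probability $1/(c_3r)$, and on that event it has avoided $S$. So $H\gtrsim nr^{1-D}$ at that neighbor, which proves Eq.~\eqref{eq:hm}.

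For $D\ge3$, Eq.~\eqref{eq:hm} gives $n\bar\phi_j^2\gtrsim1$. Also $|\Pi\phi_j|^2\ge1/2$, because $\phi_j$ takes the values zero and one. Thus $N\gtrsim|A|\asymp\rho^D$, as required.

For $D=2$ we need the stronger bound $|\Pi\phi_j|^2\gtrsim\ln r$ for large $r$. If $\bar\phi_j>r^{-1/2}$, it holds because $\phi_j$ vanishes on at least $r^2$ nodes. Suppose that $\bar\phi_j\le r^{-1/2}$. Use coordinates $(z,u)$ centered at $j$, with $z$ pointing away from the cube, and let $1\le z\le\sqrt r/40$. A walk from $(z,0)$ leaves the strip between rows $0$ and $2z$ through row $0$ with probability $1/2$. Its lateral displacement at the exit time has mean square $z^2$, so it exceeds $2z$ in modulus with probability at most $1/4$. Now $\phi_j$ is the probability of first hitting $S$ at $j$. Translation invariance along the rows therefore gives
\[
\sum_{|u|\le2z}\phi_j(z,u)\ge\tfrac14 .
\]
Since $(4z+1)\bar\phi_j\le1/8$, row $z$ contributes at least $1/[64(4z+1)]$ to $|\Pi\phi_j|^2$. Summing over $z$ proves the bound.

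Equations~\eqref{eq:Nj} and \eqref{eq:hm} now give $N_j\gtrsim n/r^2$ for $\ell/\sqrt{\ln\ell}\le r\le\rho$. There are $8r$ nodes at radius $r$, so $N\gtrsim n\sum_r1/r\asymp n\ln\ln n$. Equation~\eqref{eq:low} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:con}

We have examined how much of the resistance-distance description of Ref.~\cite{Tyl19} survives when the inertias are arbitrary. Inertia redistributes short-quench vulnerability, and the fraction that it can move is controlled by the Fiedler share. Under condition \eqref{eq:ui}, centralities give the vulnerabilities for all inertias, in the sense of Eq.~\eqref{eq:eps}, exactly when that share vanishes. The criterion fails on cycles and holds on lattices of dimension two and higher. In two dimensions the convergence is very slow, so inertia may remain relevant in planar networks of realistic size. Globally, no distribution of inertia gives a smaller average angle excursion than no inertia at all, whatever the duration of the quench.

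These results concern the linearized dynamics, uniform damping and the angle measure. They do not contradict the usefulness of inertia in limiting frequency deviations. Our lower bounds use weakly damped oscillators, and those of Theorem~\ref{thm:torus} for $D\ge2$ also use very large ratios between inertias. The corresponding orders for bounded ratios remain open, as does the case of unequal damping.

\end{document}
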